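# A short proof of the bridge between conformal prediction and scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction and scenario optimization both bound the probability that a decision computed from $m$ samples fails on a new one. O'Sullivan, Romao and Margellos linked the two by deriving from conformal validity the bound $d/(m+1)$ for fully-supported convex programs in $d$ variables. Earlier proofs of this bound pass to a program with more samples, whose support size is either assumed or controlled by convex geometry. We show that for $m>d$ this step can be dropped. It suffices to compare the leave-one-out solutions with the most expensive one among them. The argument uses no enlarged program, no score function and no convexity. We treat the boundary case $m=d$ separately, and include direct proofs of the two results in the opposite direction.

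## I. Introduction

A decision computed from data needs a certificate of how it will perform on data not yet seen. Conformal prediction [2] obtains one by ranking a new sample among the old ones. The scenario approach [3], [4] obtains one by counting support samples, that is, samples whose removal changes the solution of an optimization problem.

O'Sullivan, Romao and Margellos [1] connected these methods. Their Theorem 4, which we take as the main result, states that a fully-supported convex program with $m$ samples and $d$ variables has expected violation probability at most $d/(m+1)$. They introduce a score, prove by two inclusions that the resulting conformal predictor is the set of satisfied constraints, and invoke conformal validity. Their Theorems 5 and 6 go in the opposite direction and rely on a sample discarding theorem.

The bound itself is due to Calafiore and Campi [3]. The shortest proof we know has three steps (see [3], [5], and the sampling lemma of [6]):

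- Solve an *enlarged* program with $m+1$ samples.
- Show that it has at most $d$ support samples.
- Average over the choice of the test sample.

Full support, as defined in [1], concerns $m$ samples, so the second step needs an argument. Helly's theorem supplies it in [3], and Radon's theorem is used for such support bounds in [7]. Alternatively, one can assume the bound for the enlarged sample. This is done tacitly in the proof in [1], and explicitly in Calafiore's recent extensions [8], [9].

Our contributions are:

1. *A proof without the first two steps.* For $m>d$ we replace them by one comparison of costs (Proposition 2). Only the hypotheses on the $m$-sample program are used, and the program may be nonconvex (Theorem 1).
2. *The conformal interpretation.* The same comparison identifies the set of satisfied constraints with a conformal predictor, with no assumption on ties (Corollary 1).

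The saving is therefore the enlarged program and its geometry. If full support of the enlarged program is assumed outright, the classical count takes one sentence, and we do not improve on it. We borrow the device of deleting the constraint that leaves the highest optimal cost from work on Helly-type theorems, in particular Amenta [10]. We have not seen it applied to this bound. The averaging identity and the arguments of Section IV are classical.

Section II gives the setting and the averaging identity. Section III proves the main theorem, Section IV treats the opposite direction, and Section V concludes.

### Notation

The samples $\omega_1,\dots,\omega_{m+1}\in\Omega$ are independent with common law $\mathbb P$. We write $S=(\omega_1,\dots,\omega_m)$ for the data and $\omega=\omega_{m+1}$ for the test sample. Deleting the $i$-th of the $m+1$ samples leaves a list $S_i$ of length $m$. In particular, $S_{m+1}=S$.

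## II. Background and preliminary results

### A. Conformal prediction

A *set predictor* assigns to $S$ a set $\Gamma(S)\subseteq\Omega$. As in [1], the event $\{\omega\in\Gamma(S)\}$ is assumed measurable throughout. The violation probability is

$$V(S)=\mathbb P\{\omega:\ \omega\notin\Gamma(S)\}.$$

Suppose that scores $R_1,\dots,R_{m+1}$ are attached to the samples in such a way that permuting the samples permutes the scores. The *vanilla conformal predictor* at level $\delta\in(0,1)$ is

$$\Gamma_\delta(S)=\big\{\omega:\ |\{i: R_i\ge R_{m+1}\}|>\delta(m+1)\big\}.\tag{1}$$

**Definition 1.** An index $i\in\{1,\dots,m+1\}$ is a *violator* for $\Gamma$ if $\omega_i\notin\Gamma(S_i)$. We denote the number of violators by $N$.

The standard leave-one-out identity [5], [6] is the only probabilistic fact needed for the main theorem.

**Proposition 1.** For every set predictor,

$$\mathbb P^{m+1}\{\omega\notin\Gamma(S)\}=\mathbb E\{V(S)\}=\frac{\mathbb E\{N\}}{m+1}.$$

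*Proof.* The first equality is Fubini's theorem. Each pair $(S_i,\omega_i)$ has the law of $(S,\omega)$, so each index is a violator with probability $\mathbb E\{V(S)\}$. Summing over $i$ gives the second equality. ∎

### B. Scenario approach

Given $\mathcal X\subseteq\mathbb R^d$, the scenario program on $S$ is

$$\operatorname*{minimize}_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad g(x,\omega_i)\le 0\ \text{ for all }\omega_i\text{ in }S.\tag{2}$$

When its minimizer is unique, we denote it by $x^\star(S)$. The associated set predictor is

$$U(S)=\{\omega:\ g(x^\star(S),\omega)\le0\}.$$

**Definition 2.** A sample of $S$ is a *support sample* if, after its deletion, $x^\star(S)$ is no longer the unique minimizer.

This is the definition of [1], where the reduced programs are also taken to have unique solutions.

**Assumption 1.** With $\mathbb P^m$-probability one, (2) has a unique minimizer and at most $d$ support samples.

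In [1] the program is convex and *fully-supported*, meaning that it has exactly $d$ support samples almost surely. The hypotheses of [1, Theorem 4] thus imply Assumption 1.

## III. From conformal prediction to the scenario bound

In this section $V$ and $N$ refer to the predictor $U$. Write $x_i=x^\star(S_i)$. The point $x_i$ satisfies every constraint except possibly the $i$-th, and $i$ is a violator exactly when $g(x_i,\omega_i)>0$.

The following statement is deterministic.

**Proposition 2.** Let $m>d$. Suppose that the program on each $S_i$ has a unique minimizer and at most $d$ support samples. Then $N\le d$.

*Proof.* Choose $j$ with $c^\top x_j$ largest. Let $\omega_i$, $i\ne j$, be any non-support sample of $S_j$. At least one exists, because $m>d$.

The program with both $\omega_i$ and $\omega_j$ deleted has $x_j$ as its unique minimizer. The point $x_i$ is feasible for that program and costs no more, so $x_i=x_j$. This point satisfies all $m+1$ constraints, so neither $i$ nor $j$ is a violator.

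Hence only the support samples of $S_j$ can be violators. ∎

**Theorem 1** (cf. [1, Theorem 4]). Let $m\ge d$ and suppose that Assumption 1 holds. If $m=d$, suppose that it also holds for $m+1$ samples. Then

$$\mathbb P^{m+1}\{g(x^\star(S),\omega)>0\}=\mathbb E\{V(S)\}\le\frac d{m+1}.\tag{3}$$

*Proof.* By Proposition 1, it suffices to show that $N\le d$ almost surely. For $m>d$ this is Proposition 2, since every $S_i$ has law $\mathbb P^m$. For $m=d$, if $\omega_i$ is not a support sample of the enlarged program, then $x_i$ solves that program, so $i$ is not a violator. ∎

The proviso for $m=d$ belongs to the setting of [1]. Its score is evaluated at the solution of the enlarged program, and its proof takes that program to be fully-supported. We have not used the assumption of [1] that the scores are independent and distinct. This matters when $d\ge2$, because the support constraints of a convex program are active, so their scores $g(x^\star(S),\omega_i)$ all equal zero.

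The bound $N\le d$ also gives the conformal interpretation of (3). We use a deleted score, in the sense of [2], in place of the score of [1].

**Corollary 1.** In the setting of Theorem 1, let $R_i=\mathbf 1\{g(x_i,\omega_i)>0\}$ and $\delta=d/(m+1)$. Then, with $\mathbb P^{m+1}$-probability one, $\omega\in\Gamma_\delta(S)$ if and only if $\omega\in U(S)$.

*Proof.* If $\omega\in U(S)$, then $R_{m+1}=0$ and the count in (1) is $m+1>d$. Otherwise $R_{m+1}=1$ and the count is $N\le d$. ∎

**Remark 1.** When $m=d$, something must be assumed about $m+1$ samples. Take $m=d=1$, $\mathcal X=[0,1]$, $c=1$ and $g(x,\omega)=|x-\omega|$, with $\omega$ uniform on $[0,1]$. The one-sample program is convex, uniquely solvable and fully-supported, yet $V(S)=1$. Here the enlarged program is almost surely infeasible.

**Remark 2.** For convex programs, the proviso for $m=d$ can be weakened to almost sure feasibility of the enlarged program, which [1] needs merely to define its score. This is the classical Radon argument (cf. [7]), which we record for completeness.

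Let $z\in\mathcal X$ satisfy all $d+1$ constraints, and suppose that all $d+1$ indices are violators. The vectors $x_i-z$ satisfy a nontrivial relation $\sum_i\lambda_i(x_i-z)=0$. After a change of sign and scale, the positive coefficients sum to $1$ and the negative ones sum to at least $-1$. Then

$$y=\sum_{\lambda_i>0}\lambda_ix_i=z+\sum_{\lambda_i<0}|\lambda_i|(x_i-z)$$

expresses a point $y\in\mathcal X$ as a convex combination in two ways. The first shows that $y$ satisfies the constraints with $\lambda_i\le0$, and the second shows that it satisfies those with $\lambda_i>0$. So $y$ is feasible for every $S_i$ and differs from every $x_i$. By uniqueness it costs strictly more than every $x_i$, which is impossible for an average of these points. Hence $N\le d$, and (3) follows.

## IV. From the scalar scenario program to conformal guarantees

We now prove Theorems 5 and 6 of [1] without the discarding theorem used there. The arguments are the classical ones for order statistics [2], [11], [12].

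Let $R_i$ be a fixed measurable real function of $\omega_i$, and write $R=R_{m+1}$. Assume that the $m+1$ scores are almost surely distinct, or equivalently that their law has no atoms. Discard the $r$ largest of $R_1,\dots,R_m$ and minimize a scalar upper bound on the rest. The solution is $R_{(p)}$, the $p$-th smallest of these $m$ scores, where $p=m-r$.

The predictor is now $\{\omega:R\le R_{(p)}\}$, so $V(S)=\mathbb P\{R>R_{(p)}\}$ with $S$ held fixed. If $p=m+1$, we set $R_{(p)}=+\infty$, and both statements below are trivial.

### A. Vanilla conformal prediction

**Theorem 2** ([1, Theorem 5]). Let $\delta\in(0,1)$ and $p=\lceil(1-\delta)(m+1)\rceil$. Then

$$\mathbb P^{m+1}\{R>R_{(p)}\}=\frac{\lfloor\delta(m+1)\rfloor}{m+1}\le\delta.$$

*Proof.* An index is a violator exactly when its score exceeds at least $p$ of the other scores. Thus $N=m+1-p=\lfloor\delta(m+1)\rfloor$ almost surely, and Proposition 1 applies. ∎

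### B. Calibration conditional conformal prediction

**Theorem 3** ([1, Theorem 6]). Let $\epsilon\in(0,1)$. For every $p=m-r\in\{1,\dots,m+1\}$, and in particular for $p=\lceil(1-\epsilon)(m+1)\rceil$,

$$\mathbb P^m\{V(S)\le\epsilon\}=1-\sum_{i=0}^{r}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

*Proof.* The function $t\mapsto\mathbb P\{R>t\}$ is continuous and nonincreasing, with limits $1$ and $0$. Let $\tau$ be the smallest point at which it equals $\epsilon$. Then $V(S)\le\epsilon$ exactly when $R_{(p)}\ge\tau$, that is, when at least $r+1$ of $R_1,\dots,R_m$ lie in $[\tau,\infty)$. Each does so independently with probability $\epsilon$. ∎

## V. Concluding remarks and future work

For $m>d$, the bound $d/(m+1)$ follows from one observation: every violator is a support sample of the most expensive leave-one-out program. The number $d$ enters only as a bound on the support size at the given sample size, so the proof applies unchanged to nonconvex and integer programs that have such a bound.

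A natural next question is whether a similar comparison handles sample discarding in dimension greater than one, with hypotheses on the $m$-sample procedure alone.
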